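\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\oA}{\overline A}
\newcommand{\uA}{\underline A}
\newcommand{\hk}[1]{|\!|\!| #1 |\!|\!|}

\title{The throughput of an arbitrary Free Choice net\\
with Bernoulli routings and stationary firing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
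Take a Free Choice Petri net with independent Bernoulli routings. Suppose that the firing times are integrable, independent of the routings, and form a stationary sequence of vectors. We prove that every transition almost surely has an asymptotic throughput, which may be zero, infinite or random. The net need not be live or bounded, and the firing times of different transitions may depend on each other. The throughputs are given by a linear program. Its data are the routing probabilities, the set of transitions that never stop, and the throughputs of certain live and bounded subnets run in isolation. Existence extends to every routed Petri net with unit arc weights. For the routings, stationarity is not enough. We construct a live and 1-bounded Free Choice net, with constant firing times and jointly stationary ergodic routings, whose throughput fails to exist with positive probability.
\end{abstract}

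\section{Introduction}

This paper has three parts, all concerned with whether the transitions of a stochastic Petri net fire at an asymptotic rate. In the first two parts the routings are independent Bernoulli sequences. The firing times are integrable and independent of the routings, and beyond that they are only assumed to be jointly stationary.

The first part (Sections \ref{se-walk} and \ref{se-lb}) treats live and bounded Free Choice nets (FCN). Gaujal, Haar and Mairesse \cite{GHM} proved that such a net has a throughput when the firing times are i.i.d. and mutually independent. We prove it for stationary firing times (Theorem \ref{th-lb}). The difficulty is that the transitions read their firing times at different speeds, so the data met by the net are in general not stationary. We show that the reading positions perform a random walk on a large lattice, and we prove a multiple ergodic theorem along this walk. For weakly mixing firing times the throughput is a constant. It is then insensitive to the dependence between transitions that are distinguished by a T-invariant.

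The second part (Section \ref{se-gen}) contains the main result, Theorem \ref{th-main}, in which liveness and boundedness are dropped. Almost surely, the part of an FCN that keeps firing consists of live and bounded \emph{blocks}, connected by places that can all be oversupplied at once. Every transition has a throughput, which a linear program determines from the throughputs of the isolated blocks. Section \ref{ss-all} removes the Free Choice assumption.

The third part (Section \ref{ss-counter}) shows that the routings cannot be treated like the firing times. With jointly stationary and ergodic routings, even a live and 1-bounded FCN with constant firing times may have no throughput (Theorem \ref{th-counter}).

\medskip

We close this introduction with the motivation and the earlier work. The program of proving that throughputs exist under general timing assumptions has advanced one class of nets at a time. It covers T-nets \cite{Ba,BCOQ}, Jackson networks \cite{BF94,BFM}, Single-Input FCN \cite{BFG}, and live and bounded FCN \cite{GHM}. The last class was studied again in \cite{BGM}, with i.i.d. firing times and other routing policies. To our knowledge, no previous result allows choice, synchronization and unbounded places in an arbitrary topology, even for i.i.d. firing times. Linear programs for the throughput are known for deterministic fluid nets, see \cite{ABG} and its references. For unbounded Markovian nets in which transitions compete for tokens, the situation is delicate. Br\'azdil, Kiefer, Ku\v{c}era and Novot\'y \cite{BKKN} refuted a classical ergodicity claim for these nets. They proved the existence of long-run frequencies with one counter, and with two under a stability condition, and they conjecture that existence fails with three. Our results show that, under Bernoulli routing, throughputs exist with any number of unbounded places.

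A second motivation is the wish, expressed in \cite{GHM}, to replace independence by stationarity, so as to allow for daily or seasonal effects. The extension discussed in \cite[Section 5.4]{GHM} assumes that the data used between successive visits to a blocking marking form a stationary sequence. That is a hypothesis on an object produced by the dynamics, and we do not study it. Our hypotheses bear on the sequences attached to the nodes. That stationary assumptions can lead to surprises was already observed for Jackson networks in \cite{BFM}. All our results are of first order, in the sense that we do not address stationary regimes for the marking.

\section{Preliminaries}\label{se-prel}

\subsection{Basic definitions}

A \emph{Petri net} $\cN=(\cP,\cT,\mathcal F,M)$ has finite sets of places $\cP$ and transitions $\cT$, a set of unweighted arcs $\mathcal F$, and an initial marking $M$. We write $\pre x$ and $x^\bullet$ for the inputs and outputs of a node or of a set of nodes. The incidence matrix is $N(p,a)=\mathbf 1_{\{a\in\pre p\}}-\mathbf 1_{\{a\in p^\bullet\}}$. Firing sequences, Parikh vectors, liveness and boundedness have their usual meaning \cite{DE}. We write $|x|$ for the $\ell^1$ norm of a vector.

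Every transition is assumed to have an input place. A single server, or a source, is modelled by a \emph{recycled} transition, that is, one with a private self-loop place holding one token.

The net is \emph{Free Choice} if every arc $(p,a)$ satisfies $p^\bullet=\{a\}$ or $\pre a=\{p\}$. In an FCN, the \emph{cluster} $[a]$ is the set of transitions that share an input place with $a$. The clusters partition $\cT$, and $p^\bullet=[a]$ for all $p\in\pre a$. The transition $a$ is \emph{non-conflicting} if $[a]=\{a\}$.

Each place $p$ with $p^\bullet\ne\emptyset$ has a \emph{routing} sequence $u_p$. The $n$-th token of $p$, counting the initial ones, is reserved for the transition $u_p(n)\in p^\bullet$. The routing is \emph{equitable} if every $u_p$ takes every value of $p^\bullet$ infinitely often. For $y\in\N^\cT$, set
\[
H_{pa}(k)=\#\{i\le k: u_p(i)=a\},\qquad
F_a(y)=\min_{p\in\pre a}H_{pa}\Big(M_p+\sum_{c\in\pre p}y_c\Big).
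\]
The map $F$ is nondecreasing. A \emph{routed sequence} is a word over $\cT$ in which every occurrence of a letter $a$ follows a prefix whose Parikh vector $y$ satisfies $y_a<F_a(y)$. A routed sequence is a firing sequence. Conversely, in an FCN, any given firing sequence is routed once finitely many routing decisions are suitably prescribed.

\subsection{Stochastic routed nets}

The $n$-th firing of $a$ is denoted by $(a,n)$ and lasts $\sigma_a(n)\ge0$. Unless otherwise stated, we assume the following.
\begin{itemize}
\item[(H1)] The sequences $u_p$ are mutually independent, each is i.i.d., and $r_{pa}=P\{u_p(1)=a\}>0$ for every arc $(p,a)$.
\item[(H2)] The sequence of vectors $\sigma(n)=(\sigma_a(n))_{a\in\cT}$ is stationary, integrable, and independent of the routings.
\end{itemize}
In an FCN, $r_{pa}$ depends only on $a$ and is written $r_a$. Almost surely, $H_{pa}(k)/k\to r_{pa}$ and $\sigma_a(n)/n\to0$.

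Transitions fire as soon as possible, and several firings of one transition may overlap, as in \cite{BCG,GHM}. An unbounded net may fire infinitely often in finite time, so we describe this semantics in a way that is always meaningful.

\begin{definition}
An \emph{execution} is a finite list of distinct events with nondecreasing dates in $\R_+$. Each event is the beginning or the end of a firing, and two rules must hold.
\begin{itemize}
\item[(E1)] The beginning of $(a,n)$ comes after that of $(a,n-1)$ if $n>1$. Moreover $n\le F_a(y)$, where $y_c$ is the number of ends of firings of $c$ listed before it.
\item[(E2)] The end of $(a,n)$ comes after its beginning, and at least $\sigma_a(n)$ time units later.
\end{itemize}
Let $S_a(n)\in[0,\infty]$ be the infimum over all executions of the date at which $(a,n)$ begins. Set $\cX_a(t)=\#\{n:S_a(n)+\sigma_a(n)\le t\}$. The \emph{throughput} of $a$ is $\lambda_a=\lim_{t\to\infty}\cX_a(t)/t\in[0,\infty]$, if this limit exists.
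\end{definition}

Suppose that the usual evolution has finitely many events in bounded time. Then its initial segments are executions, and no execution gets ahead of it because $F$ is nondecreasing. So $S_a(n)$ is the usual date. Since $\sigma_a(n)=o(n)$, the throughput exists and equals $\lambda_a$ if and only if $S_a(n)/n\to1/\lambda_a$.

\begin{lemma}\label{le-exec}
\begin{enumerate}
\item The beginnings in an execution form a routed sequence, and every routed sequence arises in this way.
\item For any two executions, there is an execution containing the events of both.
\item An execution for $\sigma$ can be turned into an execution for other firing times $\sigma'$ by delaying each event by at most $\sum(\sigma'_a(n)-\sigma_a(n))^+$. The sum is over the firings begun before that event.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Ends never outnumber beginnings, and $F$ is nondecreasing. For the converse, perform the firings one at a time. 2. Merge the lists by date, respecting the order of each, and keep the first occurrence of each event. 3. Insert a pause of length $(\sigma'_a(n)-\sigma_a(n))^+$ just after the beginning of each firing $(a,n)$.
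\end{proof}

In particular, the total number of firings of a transition depends only on the routings. For an FCN it can be read from the \emph{untimed chain}. At each step this chain chooses an enabled cluster uniformly at random. It fires the transition named by the next unused routing decision of that cluster, and it stops at a deadlock. By (H1), the successive markings form a Markov chain whose graph is the reachability graph.

\begin{lemma}\label{le-chain}
In an FCN, almost surely, $S_a(n)<\infty$ if and only if the untimed chain fires $a$ at least $n$ times. The set of transitions that fire infinitely often is almost surely a union of clusters.
\end{lemma}

\begin{proof}
The chain produces routed sequences, which gives one implication. Let $x\in(\N\cup\{\infty\})^\cT$ count all its firings. An enabled cluster stays enabled until it is chosen, so almost surely it is chosen. Hence the cluster $[a]$ is chosen $\min_{p\in\pre a}(M_p+\sum_{c\in\pre p}x_c)$ times, and $x=F(x)$. By induction on the length, every routed sequence has Parikh vector at most $x$. The last assertion holds because the routing is almost surely equitable.
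\end{proof}

\subsection{Additional background}

We gather here the known results on which the proofs rely.

\begin{theorem}[{\cite[Sections 3 and 4]{GHM}}]\label{th-ghm}
Let $b$ be a non-conflicting transition of a connected, live and bounded FCN.
\begin{enumerate}
\item Exactly one reachable marking, the \emph{blocking marking} $M_b$, enables $b$ and nothing else. From every reachable marking, some firing sequence avoiding $b$ leads to $M_b$.
\item Fix an equitable routing and $k\ge0$. Every routed sequence with at most $k$ occurrences of $b$ extends to a routed sequence that has exactly $k$ occurrences of $b$ and leads to $M_b$. All routed sequences of the latter kind have the same Parikh vector $Z_k$.
\end{enumerate}
Moreover, a live FCN, bounded or not, remains live under every equitable routing.
\end{theorem}

\begin{theorem}[{\cite[Chapters 2 and 5]{DE}}]\label{th-de}
A connected, live and bounded net is strongly connected. If a connected FCN admits a live and bounded marking, then its live markings are those that put a token in every S-component.
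\end{theorem}

Firing preserves the number of tokens in an S-component. Hence \emph{a connected bounded FCN that can reach a live marking is itself live}.

\begin{theorem}[Tucker \cite{Tu}]\label{th-tucker}
For every real matrix $A$, there are a row vector $y\ge0$ and a column vector $w\ge0$ with $yA\le0$ and $Aw\ge0$, such that $y_i+(Aw)_i>0$ and $w_j-(yA)_j>0$ for all $i$ and $j$.
\end{theorem}

Now let $(X,\mu,\theta)$ be an invertible ergodic system on a standard probability space. The Host--Kra seminorms of a bounded real function $g$ are defined by
\[
\hk g_1=\Big|\int g\,d\mu\Big|,\qquad
\hk g_{s+1}^{2^{s+1}}=\lim_{n\to\infty}\frac1n\sum_{h<n}\hk{g\cdot g\circ\theta^h}_s^{2^s}.
\]
A \emph{nilmanifold} is a compact quotient of a nilpotent Lie group by a discrete subgroup. A \emph{nilsystem} is a translation on a nilmanifold.

\begin{theorem}\label{th-erg}
\begin{enumerate}
\item \emph{(Kakutani \cite{Ka}.)} Let $(W_k)$ be a random walk on $\Z$ whose possible increments generate $\Z$, and let $x$ be an independent point of law $\mu$. For $g\in L^1(\mu)$, we have $\frac1n\sum_{k<n}g(\theta^{W_k}x)\to\int g\,d\mu$ almost surely.
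\item \emph{(Host and Kra \cite{HK}.)} For each $d\ge1$, there is a factor $\mathcal Z_{d-1}$ such that $\hk g_d=0$ if and only if $E(g\mid\mathcal Z_{d-1})=0$. This factor is an inverse limit of nilsystems. It is trivial if $\theta$ is weakly mixing.
\item \emph{(Leibman \cite{Le}.)} If a finitely generated abelian group acts by translations on a nilmanifold, then every orbit closure carries exactly one invariant probability measure.
\end{enumerate}
\end{theorem}

\section{Averaging along a Random Walk}\label{se-walk}

Let $(W_k)$ be a random walk on $\Z^d$ with $W_0=0$ and i.i.d. increments. Let $\Lambda$ be the group generated by its possible increments.

\begin{theorem}\label{th-walk}
Assume that $\Lambda$ projects onto $\Z$ on each coordinate, and onto $\Z^2$ on each pair of coordinates. Let $(X,\mu,\theta)$ be invertible and ergodic, and let $x$ have law $\mu$ and be independent of the walk. For bounded measurable real functions $g_1,\dots,g_d$, the averages
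\[
\frac1n\sum_{k<n}\ \prod_{i=1}^d g_i\big(\theta^{W_k(i)}x\big)
\]
converge almost surely. If $\theta$ is weakly mixing, the limit is $\prod_i\int g_i\,d\mu$.
\end{theorem}

With deterministic iterates $k,2k,\dots,dk$, almost sure convergence is much harder. See \cite{Bo} for two functions and \cite{OA} for mixing transformations. We use no result of that kind. Other random iterates are treated in \cite{FLW}, and the study of limit points of empirical measures is used for such averages in \cite{GHSY}. Here the walk forces these limit points to be invariant under the whole of $\Lambda$. The next lemma proves this by Breiman's argument \cite{Br}.

\begin{lemma}\label{le-breiman}
Let $\Lambda$ act by homeomorphisms on a compact metric space $Y$, and let $y\in Y$. Almost surely, every weak limit point of $\frac1n\sum_{k<n}\delta_{W_ky}$ is $\Lambda$-invariant.
\end{lemma}

\begin{proof}
For continuous $f$, the function $\bar f(y')=Ef(W_1y')$ is continuous. The variables $f(W_{k+1}y)-\bar f(W_ky)$ are bounded martingale differences, so their averages tend to $0$. Use a countable dense set of functions $f$. Almost surely, every limit point $\nu$ then satisfies $\int\bar f\,d\nu=\int f\,d\nu$ for all continuous $f$. Thus $z\mapsto\int f(zy')\,d\nu(y')$ is a bounded harmonic function for the walk. By the Choquet--Deny theorem \cite{CD}, it is constant on $\Lambda$.
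\end{proof}

\begin{lemma}\label{le-vdc}
Let $(Y,\mu,\theta)$ be invertible and ergodic, and let $\Lambda$ be as in Theorem \ref{th-walk}. Let $\Lambda$ act on $Y^d$ by $zy=(\theta^{z_i}y_i)_i$, and let $\nu$ be a $\Lambda$-invariant probability measure whose marginals are all $\mu$. If $i\notin J\subset\{1,\dots,d\}$, $g_i$ is bounded, and $|g_j|\le1$ for $j\in J$, then
\[
\Big|\int g_i(y_i)\prod_{j\in J}g_j(y_j)\,d\nu\Big|\le\hk{g_i}_{|J|+1}.
\]
\end{lemma}

\begin{proof}
We use the usual van der Corput induction on $s=|J|$. The case $s=0$ is the definition. Otherwise pick $j\in J$, and $z\in\Lambda$ with $z_i=1$ and $z_j=0$. Let $G$ be the integrand without its factor $g_j(y_j)$. That factor is invariant under $z$. By the Cauchy--Schwarz inequality and the mean ergodic theorem,
\[
\Big|\int G(y)g_j(y_j)\,d\nu\Big|^2\le\lim_n\frac1n\sum_{h<n}\int G(y)\,G((hz)y)\,d\nu .
\]
By the induction hypothesis, the term of index $h$ is at most $\hk{g_i\cdot g_i\circ\theta^h}_s$. By H\"older's inequality, the limit is therefore at most $\hk{g_i}_{s+1}^2$.
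\end{proof}

\begin{proof}[Proof of Theorem \ref{th-walk}]
Assume that $|g_i|\le1$, and fix $\varepsilon>0$. By Theorem \ref{th-erg}(2), we can write $g_i=g_i^{\rm nil}+g_i^{\rm unif}+g_i^{\rm err}$ as follows. The function $g_i^{\rm nil}$ is the pullback of a continuous function on a nilsystem factor, and it is bounded by $1$. The function $g_i^{\rm unif}=g_i-E(g_i\mid\mathcal Z_{d-1})$ satisfies $\hk{g_i^{\rm unif}}_d=0$. Finally, $\|g_i^{\rm err}\|_1\le\varepsilon$.

By telescoping, the product of the $g_i$ is the product of the $g_i^{\rm nil}$ plus $2d$ other products. Each of these has one factor $g_i^{\rm unif}$ or $g_i^{\rm err}$, and its other factors are bounded by $1$. We treat the three kinds of product in turn.

For a product containing $g_i^{\rm err}$, the averages have upper limit at most $\varepsilon$ in absolute value, by Theorem \ref{th-erg}(1).

Consider a product containing $g_i^{\rm unif}$, with factors $f_1,\dots,f_d$. The map $\iota(x)=(f_j(\theta^nx))_{j,n}$ sends $X$ to the compact shift space $Y=([-2,2]^d)^{\Z}$. On $Y$ the $f_j$ become continuous, and their seminorms for the image measure are unchanged. Apply Lemma \ref{le-breiman} to the point $(\iota(x),\dots,\iota(x))$ of $Y^d$. Almost surely, every limit point $\nu$ is $\Lambda$-invariant. By Theorem \ref{th-erg}(1), applied to a countable dense subset of $C(Y)$, all the marginals of $\nu$ are the image of $\mu$. Lemma \ref{le-vdc} then shows that the averages tend to $0$.

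The product of the $g_i^{\rm nil}$ is a continuous function on a product of $d$ nilmanifolds, on which $\Lambda$ acts by translations. For fixed $x$, apply Lemma \ref{le-breiman} to the orbit closure of the starting point. By Theorem \ref{th-erg}(3), there is only one possible limit point. So these averages converge almost surely.

The upper and lower limits of the original averages thus differ by at most $2d\varepsilon$, and $\varepsilon$ is arbitrary. In the weakly mixing case, take $g_i^{\rm nil}=\int g_i\,d\mu$ and $g_i^{\rm err}=0$.
\end{proof}

\section{Stationary Firing Times in a Live and Bounded FCN}\label{se-lb}

\subsection{Statement of the result}

The \emph{traffic equations} of an FCN are
\begin{equation}\label{eq-traffic}
w_a=r_a\sum_{c\in\pre p}w_c\qquad\text{for every arc }(p,a).
\end{equation}
Call two transitions $a$ and $a'$ \emph{synchronous} if $x_a=x_{a'}$ for every $x\in\ker N$. This is an equivalence relation.

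\begin{theorem}\label{th-lb}
Consider a connected, live and bounded FCN under \emph{(H1)} and \emph{(H2)}. Almost surely every transition has a throughput, and $\lambda=\rho v$. Here $v$ is a positive solution of \eqref{eq-traffic}, unique up to a factor, and $\rho$ is a random variable in $(0,\infty]$.

If $(\sigma(n))_n$ is weakly mixing, then $\rho$ is a constant. In that case it depends on the law of the firing times only through the separate laws of the processes $(\sigma_a(n))_{a\in C,\,n\ge1}$, where $C$ runs over the synchrony classes.
\end{theorem}

The proportionality to $v$ was found in \cite{GHM} in the i.i.d. case.

We begin with two reductions. By ergodic decomposition, we may assume that $(\sigma(n))$ is ergodic, and we extend it to a stationary sequence indexed by $\Z$. Next, split each conflicting transition $a$ into an immediate transition $a$, followed by a new place and a non-conflicting transition $a^+$. The transition $a^+$ takes over the firing times and the output places of $a$, and it is synchronous with $a$. This preserves the hypotheses, the dates and the synchrony relation. So we may assume that \emph{all conflicting transitions are immediate}, and we may fix a non-conflicting transition $b$.

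\subsection{The walk of the cycles}

Let $Z_k$ be given by Theorem \ref{th-ghm}. For $k\ge1$, the $k$-th \emph{cycle} is the set of firings $(a,n)$ with $Z_{k-1}(a)<n\le Z_k(a)$. Let $\omega_k$ be the list of the routing decisions that it uses at each place, and let $V_k=Z_k-Z_{k-1}$. The list $\omega_k$ determines $V_k$. In $M_b$, every place with several outputs is empty, so no routing decision is pending at the end of a cycle.

For non-conflicting $a$, an \emph{$a$-loop} is a firing sequence from $M_a$ to $M_a$ with exactly one occurrence of $a$.

\begin{lemma}\label{le-cycles}
The $\omega_k$ are i.i.d. and independent of $Z_0$, and $E|V_1|^2<\infty$. The possible values of $V_1$ are the Parikh vectors of the $b$-loops. The vector $v=EV_1$ is positive, and it is the only nonnegative solution of \eqref{eq-traffic} with $v_b=1$. Almost surely, $x/n\to v$ uniformly over the Parikh vectors $x$ of routed sequences with $x_b=n$.
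\end{lemma}

\begin{proof}
Run the untimed chain, allowing $b$ to be chosen only in $M_b$. This is a finite Markov chain in which $M_b$ is accessible from every state. So the hitting times of $M_b$ have exponential tails. The Parikh vectors at the successive visits are $Z_0,Z_1,\dots$. At each visit, the unused routing decisions are independent of the past and have their original law. This proves the first assertion. The second holds because each $b$-loop is a routed sequence with positive probability.

The net is strongly connected, so a nonzero nonnegative solution of \eqref{eq-traffic} is positive. Two such solutions $w$ and $w'$ are proportional. Indeed, for the largest $t$ with $w-tw'\ge0$, this solution has a zero entry and therefore vanishes.

Let the net be $K$-bounded. The Parikh vector $x$ of a routed sequence satisfies
\[
0\le H_{pa}\Big(M_p+\sum_{c\in\pre p}x_c\Big)-x_a\le K\qquad\text{for every arc }(p,a).
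\]
If $x_b=n$, then $x\le Z_n=O(n)$. Every limit point of such vectors $x/n$ therefore solves \eqref{eq-traffic} and has $b$-coordinate $1$. One of these limit points is $\lim Z_n/n=v$, so all of them equal $v$.
\end{proof}

Let $\Lambda\subset\Z^\cT$ be the group generated by the possible values of $V_1$. To show that it is large, we block transitions other than $b$.

\begin{lemma}\label{le-lattice}
The group $\Lambda$ spans $\ker N$. If $a$ is non-conflicting, then $\Lambda$ projects onto $\Z$ on the coordinate $a$. If $a$ and $a'$ are non-conflicting and not synchronous, then $\Lambda$ projects onto $\Z^2$ on the coordinates $(a,a')$.
\end{lemma}

\begin{proof}
Clearly $\Lambda\subset\ker N$, and $v$ lies in the span of $\Lambda$. Given $x\in\ker N$, the vector $w=v+\varepsilon x$ is positive for small $\varepsilon>0$. It solves the traffic equations for the routing probabilities $r'_a=w_a/\sum_{c\in[a]}w_c$. By Lemma \ref{le-cycles}, it is proportional to the mean of $V_1$ under $r'$. The possible values of $V_1$ are the same under $r$ and $r'$. Hence $w$ lies in the span of $\Lambda$, and so does $x$.

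Let $a$ be non-conflicting, and take a firing sequence from $M_a$ to $M_a$. Apply Theorem \ref{th-ghm}(2) to $a$, with initial marking $M_a$ and an equitable routing that makes this sequence routed. We find that its Parikh vector is a sum of Parikh vectors of $a$-loops. In particular, every sequence from $M_b$ to $M_b$ has its Parikh vector in $\Lambda$. The markings $M_a$ and $M_b$ are reachable from each other, so the Parikh vector of an $a$-loop is a difference of two such vectors. It thus belongs to $\Lambda$, which proves the second assertion.

Suppose that every $a$-loop contains $a'$ and that every $a'$-loop contains $a$. By the decomposition into loops, a closed firing sequence that visits both $M_a$ and $M_{a'}$ then contains $a$ and $a'$ equally often. The Parikh vector of a $b$-loop is the difference of those of two such sequences. Hence $x_a=x_{a'}$ on $\Lambda$, and $a$ and $a'$ are synchronous.

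If they are not synchronous, we may therefore assume that some $a$-loop avoids $a'$. It projects to $(1,0)$, while an $a'$-loop projects to some $(j,1)$. These two vectors generate $\Z^2$.
\end{proof}

\subsection{Existence of the throughput}

For $m\ge0$, let $\cN_m$ be the net restarted after the $m$-th cycle. This means that the firings $(a,n)$ with $n\le Z_m(a)$ count as ended before time $0$. Equivalently, $\cN_m$ starts in $M_b$ with the unused routing decisions and firing times. We keep the original numbering of the firings. For $m\le n$, define three quantities.
\begin{itemize}
\item $\oA_{m,n}$ is the infimum of the last date of an execution of $\cN_m$ that consists of the beginnings and ends of all the firings of the cycles $m+1,\dots,n$.
\item $\uA_{m,n}$ is the infimum of the date at which $(b,n+1)$ begins in an execution of $\cN_m$.
\item $R_{m,n}=1+\max|Z_n-Z_m-x|$, where $x$ runs over the Parikh vectors of the routed sequences of $\cN_m$ with $n-m$ occurrences of $b$.
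\end{itemize}
By Theorem \ref{th-ghm}(2), only firings of the cycles up to $n$ can begin before $(b,n+1)$. So the three quantities are functions of $\omega_{m+1},\dots,\omega_n$ and of the firing times of these cycles. The last one does not involve the firing times. The variable $\oA_{m,n}$ plays the role of the maximal dater in the monotone-separable framework \cite{BF95,GHM}. Since we cannot apply the subadditive ergodic theorem, we compare it with the superadditive variable $\uA_{m,n}$.

\begin{lemma}\label{le-add}
For $m\le l\le n$, we have
\[
\oA_{m,n}\le\oA_{m,l}+\oA_{l,n},\qquad
\uA_{m,n}\ge\uA_{m,l}+\uA_{l,n},\qquad
\uA_{m,n}\le\oA_{m,n}.
\]
If all the firing times are at most $D$, then $\oA_{m,n}\le D|Z_n-Z_m|$ and $\oA_{m,n}\le\uA_{m,n}+DR_{m,n}$. Moreover, $ER_{0,n}=o(n)$.
\end{lemma}

\begin{proof}
The first inequality follows by concatenating executions. For the second, take an execution of $\cN_m$ that stops at the beginning of $(b,n+1)$. Let $t\ge\uA_{m,l}$ be the date at which $(b,l+1)$ begins. All the events listed earlier belong to the cycles up to $l$. Delete every event of these cycles, wherever it occurs, and subtract $t$ from the remaining dates. In $\cN_l$ the deleted firings count as already ended, and $F$ is nondecreasing. So the result is an execution of $\cN_l$. The third inequality holds because $M_b$ enables $b$.

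Suppose that the firing times are at most $D$. Performing the firings one at a time gives $\oA_{m,n}\le D|Z_n-Z_m|$. Next, take an execution that stops at the beginning of $(b,n+1)$, and remove that last event. Wait $D$ time units and end all the running firings. Then complete the routed sequence up to $Z_n$, one firing at a time. This proves that $\oA_{m,n}\le\uA_{m,n}+DR_{m,n}$.

By Lemma \ref{le-cycles}, $R_{0,n}/n\to0$ almost surely. These variables are bounded in $L^2$, because $R_{0,n}\le1+|Z_n-Z_0|$. So their means tend to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lb}]
In Steps 1 and 2, we assume that the firing times take finitely many values, all at most $D$.

\emph{Step 1. For each $\ell\ge1$, the limit $\alpha_\ell=\lim_n\frac1n\sum_{k<n}\oA_{k,k+\ell}$ exists almost surely.}
For $z\in\N^\cT$, let $\sigma^z=(\sigma_a(z_a+i))_{a\in\cT,\,i\ge1}$. There is a deterministic function $G$ such that
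\[
\oA_{k,k+\ell}=G(\omega_{k+1},\dots,\omega_{k+\ell};\sigma^{Z_k}).
\]
For a fixed array $s$, set $\bar G(s)=EG(\omega_1,\dots,\omega_\ell;s)$. Condition on the firing times and on $Z_0$. Along each residue class of $k$ modulo $\ell$, the variables $\oA_{k,k+\ell}-\bar G(\sigma^{Z_k})$ are martingale differences bounded in $L^2$. Their averages tend to $0$, so it suffices to treat the averages of $\bar G(\sigma^{Z_k})$.

For each of the countably many values of $(\omega_1,\dots,\omega_\ell)$, the function $G$ depends on finitely many entries of $s$, and it is at most $D|V_1+\dots+V_\ell|$. Hence $\bar G$ is a uniform limit of functions of finitely many entries. Let $C_1,\dots,C_d$ be the synchrony classes that contain a non-conflicting transition. All other transitions are immediate. A function of finitely many entries is a linear combination of products $\prod_if_i$, where $f_i$ involves only the transitions of $C_i$.

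Fix the value of $Z_0$. For $a\in C_i$, we have $Z_k(a)=Z_0(a)+W_k(i)$, where $(W_k)$ is a random walk on $\Z^d$. By Lemma \ref{le-lattice}, this walk satisfies the hypothesis of Theorem \ref{th-walk}. Let $\theta$ be the shift of the sequence $(\sigma(n))$, and set $g_i(\sigma)=f_i(\sigma^{Z_0})$. Then $f_i(\sigma^{Z_k})=g_i(\theta^{W_k(i)}\sigma)$, and Theorem \ref{th-walk} gives the convergence.

In the weakly mixing case, the limit for each product is $\prod_i\int g_i$. The $i$-th factor depends only on the law of the firing times in $C_i$ and on the differences $Z_0(a)-Z_0(a')$ for $a,a'\in C_i$. These differences are deterministic, because any two values of $Z_0$ differ by an element of $\ker N$. So $\alpha_\ell$ is a constant, determined by the separate laws of the classes.

\emph{Step 2. The sequences $\oA_{0,n}/n$ and $\uA_{0,n}/n$ have a common finite limit $\gamma$.}
Cut $[0,n]$ at the integers of one residue class modulo $\ell$, apply Lemma \ref{le-add}, and average over the $\ell$ classes. The two end pieces contribute $o(n)$. The ergodic theorem applies to the sequence $(R_{k,k+\ell})_k$, and we obtain
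\[
\frac{\alpha_\ell-D\,ER_{0,\ell}}{\ell}\le\liminf_n\frac{\uA_{0,n}}n\le\limsup_n\frac{\oA_{0,n}}n\le\frac{\alpha_\ell}\ell .
\]
Since $ER_{0,\ell}=o(\ell)$, both sequences converge to $\gamma=\lim_\ell\alpha_\ell/\ell$.

\emph{Step 3. General firing times.}
Let $\gamma^{(j)}$ be the limit associated with $\sigma^{(j)}=\min(j,\lfloor j\sigma\rfloor/j)$. By Lemma \ref{le-exec}(3), passing from $\sigma^{(j)}$ to $\sigma$ increases $\oA_{0,n}$ and $\uA_{0,n}$ by an amount between $0$ and $\sum_a\sum_{i\le Z_n(a)}(\sigma_a(i)-\sigma^{(j)}_a(i))$. By Birkhoff's theorem,
\[
\gamma^{(j)}\le\liminf_n\frac{\uA_{0,n}}n\le\limsup_n\frac{\oA_{0,n}}n\le\gamma^{(j)}+\sum_av_aE\big(\sigma_a(1)-\sigma_a^{(j)}(1)\big).
\]
The last sum tends to $0$. So the conclusion of Step 2 holds, with $\gamma=\lim_j\gamma^{(j)}<\infty$.

\emph{Step 4. Conclusion.}
Let $\tau$ be the total duration of the firings counted by $Z_0$. If $Z_{k-1}(a)<n\le Z_k(a)$, then
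\[
\uA_{0,k-1}\le S_b(k)\le S_a(n)\le\tau+\oA_{0,k}.
\]
The outer inequalities follow by deletion and by concatenation, as in Lemma \ref{le-add}. The middle one follows from Theorem \ref{th-ghm}(2). Since $Z_k(a)/k\to v_a$, we get $S_a(n)/n\to\gamma/v_a$. This proves the theorem with $\rho=1/\gamma$. In the weakly mixing case, $\gamma$ inherits the properties of $\alpha_\ell$ found in Step 1.
\end{proof}

We shall need to run a live and bounded net at a prescribed speed.

\begin{lemma}\label{le-slow}
In the setting of Theorem \ref{th-lb}, the following holds almost surely. For every $\rho'\in(0,\rho)$, there are $\varepsilon>0$ and $\beta\ge1$ such that the net with firing times $\beta(\sigma_a(n)+\varepsilon)$ has throughput $\rho'v$. This net has finitely many events in bounded time.
\end{lemma}

\begin{proof}
Apply Theorem \ref{th-lb} to $\sigma+\varepsilon$ for all rational $\varepsilon>0$. As in Step 3, $\gamma(\sigma+\varepsilon)\le\gamma(\sigma)+O(\varepsilon)$. So $\rho(\sigma+\varepsilon)>\rho'$ for small $\varepsilon$.

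If the net is $K$-bounded, at most $K$ firings of a transition run simultaneously. Indeed, ending all the running firings gives a reachable marking, and every transition has an output place. Hence $S_a(n)\ge\varepsilon\lfloor(n-1)/K\rfloor$ for the times $\sigma+\varepsilon$, and $\rho(\sigma+\varepsilon)<\infty$. Multiplying all the firing times by $\beta$ multiplies all the dates by $\beta$. Take $\beta=\rho(\sigma+\varepsilon)/\rho'$.
\end{proof}

\section{The Throughput of an Arbitrary FCN}\label{se-gen}

\subsection{Statement of the main result}

Let $\cN$ be any FCN. For $L\subset\cT$ and $z\in\N^{\cT\setminus L}$, let $\Omega_{L,z}$ be the event that the transitions of $L$ fire infinitely often and that each $c\notin L$ fires exactly $z_c$ times. These countably many events partition the probability space. Fix one of positive probability. By Lemma \ref{le-chain}, $L$ is a union of clusters.

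\begin{definition}
An \emph{$L$-invariant} is a vector $y\in\R_+^\cP$, supported by $\pre L$, such that $\sum_py_pN(p,a)=0$ for all $a\in L$. Let $Q$ be the union of the supports of the $L$-invariants. The \emph{blocks} are the connected components of the subnet generated by $Q\cup Q^\bullet$. A block is given the initial marking $M_p+\sum_{c\in\pre p\setminus L}z_c$. It keeps the routing sequences and the firing times that it has in $\cN$.
\end{definition}

A sum of $L$-invariants is an $L$-invariant, so one of them has support $Q$. Consequently, a transition of $L$ with an output place in $Q$ also has an input place in $Q$. Thus, for a place $p$ of a block, all the transitions of $p^\bullet$ and of $\pre p\cap L$ belong to that block.

\begin{theorem}\label{th-main}
Let $\cN$ be an FCN satisfying \emph{(H1)} and \emph{(H2)}, and let $P(\Omega_{L,z})>0$.
\begin{enumerate}
\item Every block $\cB$ is a live and bounded FCN. Run in isolation, it therefore has throughputs $\lambda^\cB_a\in(0,\infty]$.
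\item Let $\Pi$ be the set of vectors $w\in\R_+^\cT$ that vanish outside $L$ and satisfy
\begin{align}
w_a&\le r_a\sum_{c\in\pre p}w_c&&\text{for every arc }(p,a),\label{eq-arc}\\
w_a&\le\lambda_a^\cB&&\text{for every block $\cB$ and every transition $a$ of $\cB$}.\label{eq-cap}
\end{align}
Almost surely on $\Omega_{L,z}$, every transition $a$ of $\cN$ has a throughput, and
\[
\lambda_a=\sup\{w_a:w\in\Pi\}\in[0,\infty].
\]
\end{enumerate}
\end{theorem}

The set $\Pi$ is closed under coordinatewise maximum. When it is bounded, $\lambda$ is therefore its greatest element, and it is found by maximizing $\sum_aw_a$.

\begin{corollary}\label{co-live}
In a live FCN under \emph{(H1)} and \emph{(H2)}, bounded or not, the formula holds almost surely with $L=\cT$. If the firing times are weakly mixing, for instance i.i.d., then the throughputs are constants.
\end{corollary}

\begin{proof}
The routed net is almost surely live by Theorem \ref{th-ghm}. In the weakly mixing case, the $\lambda^\cB_a$ are constants by Theorem \ref{th-lb}.
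\end{proof}

\begin{example}
Take an open Jackson network with ergodic timings, in which every station can be reached from the source. Model the source and the stations by recycled transitions. The set $Q$ consists of the recycling places, so each block is a single transition. Let $\mu_j$ be the service rates, $\alpha_j$ the external arrival rates and $p_{ij}$ the routing probabilities. Theorem \ref{th-main} gives the equations $\lambda_j=\min(\mu_j,\alpha_j+\sum_i\lambda_ip_{ij})$ of Goodman and Massey \cite{GM}.
\end{example}

\begin{example}
Let $a$ be a recycled transition with firing time $1$, whose input buffer holds one token. After each firing, two tokens return to the buffer with probability $r\in(0,1)$, along two immediate branches. Otherwise none returns. The throughput of $a$ is $1$ if the associated branching process survives, and $0$ if it dies out. For $r>1/2$, both $L$ and $\lambda$ are random. For $r=1/2$, the mean flows balance, and yet $L=\emptyset$ almost surely.
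\end{example}

\subsection{Structure of the surviving part}

The restriction of an execution of $\cN$ to the firings of a block is an execution of that block, on the event $\Omega_{L,z}$. Indeed, the block has fewer input places to wait for, and it receives at time $0$ all the tokens that come from outside $L$. So, with the obvious notation,
\begin{equation}\label{eq-dom}
S_a(n)\ge S_a^\cB(n)\qquad\text{on }\Omega_{L,z}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-main}(1)]
A block is a connected FCN. It is bounded, since its firings preserve a weighted number of tokens with positive weights. By \eqref{eq-dom}, there is a positive probability that all the transitions of the isolated block fire infinitely often. Its untimed chain is a finite Markov chain. By Lemma \ref{le-chain}, this chain has an accessible recurrent class in which every transition fires. The markings of that class are live. By the consequence of Theorem \ref{th-de} noted above, the block is live.
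\end{proof}

The next lemma says that all the input places of $L$ outside the blocks can be oversupplied simultaneously. It extends to nets with synchronization the classical fact that a critical branching process dies out unless its population is conserved. A related dichotomy for stochastic networks appears in \cite{KKS}.

\begin{lemma}\label{le-slack}
There is a vector $\zeta$, positive on $L$ and zero elsewhere, that satisfies \eqref{eq-arc}, with strict inequality whenever $a\in L$ and $p\notin Q$.
\end{lemma}

\begin{proof}
Assume that $L\neq\emptyset$. For $p\in\pre L$ and each cluster $\kappa\subset L$, set $A(p,\kappa)=\sum_{a\in\kappa}r_aN(p,a)$. Let $y$ and $w$ be given by Theorem \ref{th-tucker}. We claim that $y$, extended by zero, is an $L$-invariant.

Let $M(k)$ be the marking of the untimed chain after $k$ steps. Choose $k_0$ such that the following event has positive probability: the transitions of $L$ fire infinitely often, and no other transition fires after step $k_0$. Consider the process $y\cdot M(k)$ for $k\ge k_0$, and freeze it as soon as a cluster outside $L$ is chosen, before that cluster fires. When a cluster $\kappa\subset L$ is chosen, the mean increment is $(yA)_\kappa\le0$. So the frozen process is a nonnegative supermartingale, and it converges almost surely. On the event above, its increments take each value $\sum_py_pN(p,a)$, $a\in L$, infinitely often. All these values are therefore zero, which proves the claim.

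It follows that $yA=0$ and that $y_p=0$ for $p\notin Q$. Theorem \ref{th-tucker} now gives $w_\kappa>0$ for all $\kappa$, and $(Aw)_p>0$ for $p\in\pre L\setminus Q$. Set $\zeta_a=r_aw_{[a]}$ for $a\in L$, and $\zeta_a=0$ otherwise. For every arc $(p,a)$ with $a\in L$, we have
\[
r_a\sum_{c\in\pre p}\zeta_c-\zeta_a=r_a(Aw)_p .\qedhere
\]
\end{proof}

\subsection{Computation of the throughputs}

\begin{proof}[Proof of Theorem \ref{th-main}(2)]
Fix a sample in $\Omega_{L,z}$ for which $H_{pa}(k)/k\to r_a$ and $\sigma_a(n)/n\to0$, and for which Theorem \ref{th-lb} and Lemma \ref{le-slow} hold in every block. The rest of the argument is deterministic. Set $\lambda_a^*=\sup\{w_a:w\in\Pi\}$. For $a\notin L$ there is nothing to prove.

\medskip
\emph{Lower bound.} We construct a schedule that is feasible after some time, and we let the net catch up with it.

Take $w^0\in\Pi$ and $\eta\in(0,1)$, and set $w=(1-\eta)w^0+\delta\zeta$. For small $\delta>0$, the vector $w$ belongs to $\Pi$ and is positive on $L$. It satisfies \eqref{eq-cap} strictly. It also satisfies \eqref{eq-arc} strictly when $a\in L$ and $p\notin Q$.

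For $p\in Q$, summing \eqref{eq-arc} over $a\in p^\bullet$ gives $(Nw)_p\ge0$. But $yNw=0$ for an $L$-invariant $y$ with support $Q$. So \eqref{eq-arc} is an equality whenever $p\in Q$. Hence the restriction of $w$ to a block solves the traffic equations of that block.

We now give every firing $(a,n)$ with $a\in L$ a \emph{reference} beginning date $s_a(n)$ and a reference end date. If $a$ belongs to no block, the firing begins at $n/w_a$ and lasts $\sigma_a(n)+1$. In a block, we use the dates of the isolated block, slowed down by Lemma \ref{le-slow} so that its throughput is the restriction of $w$. All the reference durations are positive and at least $\sigma_a(n)$. For each $a\in L$, the numbers of reference beginnings and of reference ends up to time $t$ are both $w_at+o(t)$. Let $e_a(t)$ be the number of ends.

By the strict inequalities in \eqref{eq-arc}, there is a time $t_0$ such that
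\begin{equation}\label{eq-feasible}
n\le H_{pa}\Big(M_p+\sum_{c\in\pre p\setminus L}z_c+\sum_{c\in\pre p\cap L}e_c(s_a(n))\Big)
\end{equation}
whenever $a\in L$, $p\in\pre a\setminus Q$ and $s_a(n)>t_0$. For $p\in\pre a\cap Q$, inequality \eqref{eq-feasible} holds for all $n$, because it is the firing rule of the block.

By Lemma \ref{le-exec}, some execution of $\cN$ begins and ends all the firings of the transitions outside $L$, and all the firings with $s_a(n)\le t_0$. Let $t_1$ be its last date. Append the reference events that it does not already contain, with their dates increased by $t_1$. List them chronologically, with ends before beginnings in case of a tie, and with the beginnings of each transition in order. Rule (E1) holds by \eqref{eq-feasible}, and rule (E2) holds by the choice of the reference durations. So every finite prefix of this list is an execution.

It follows that $S_a(n)\le t_1+s_a(n)$. Therefore
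\[
\liminf_n\frac n{S_a(n)}\ge w_a\ge(1-\eta)w^0_a .
\]
Since $\eta$ and $w^0$ are arbitrary, this lower limit is at least $\lambda^*_a$.

\medskip
\emph{Upper bound.} Let $\Pi^\infty$ be the cone obtained from $\Pi$ by replacing every finite $\lambda_a^\cB$ by $0$. Choose $\xi\in\Pi^\infty$ whose support $I$ contains the supports of all the other elements. We have $\lambda_a^*=\infty$ on $I$, so it remains to treat $J=L\setminus I$.

Let $\Pi_J$ be the set of nonnegative vectors supported by $J$ that satisfy \eqref{eq-cap}, and that satisfy \eqref{eq-arc} for the arcs $(p,a)$ with $\pre p\cap I=\emptyset$. Define the cone $\Pi_J^\infty$ from $\Pi_J$ as above. If $w\in\Pi_J$, then $w+K\xi\in\Pi$ for large $K$, since $K\xi$ supplies every place that has an input in $I$. So $w\le\lambda^*$. In the same way, if $w\in\Pi_J^\infty$, then $w+K\xi\in\Pi^\infty$ for large $K$. By the choice of $I$, this forces $\Pi_J^\infty=\{0\}$.

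Suppose that $\limsup_n n/S_a(n)>\chi>\lambda_a^*$ for some $a\in J$. Then there are times $t_j\to\infty$ and executions with last date at most $t_j$, whose numbers of beginnings $x^j$ satisfy $x^j_a\ge\chi t_j$. Set $m_j=\max(t_j,\max_{c\in J}x_c^j)$. Along a subsequence, $t_j/m_j\to\vartheta\in[0,1]$, and the restrictions of $x^j/m_j$ to $J$ converge to a vector $w$.

For every arc $(p,c)$, we have $x^j_c\le H_{pc}(M_p+\sum_{c'\in\pre p}x^j_{c'})$. The coordinates of $x^j$ outside $L$ are bounded. So $w$, extended by zero, satisfies the arc constraints of $\Pi_J$. By \eqref{eq-dom}, it also satisfies $w_c\le\vartheta\lambda_c^\cB$ whenever $\lambda_c^\cB$ is finite.

If $\vartheta=0$, then $w$ is a nonzero element of $\Pi_J^\infty$, which is impossible. If $\vartheta>0$, then $w/\vartheta\in\Pi_J$ and $w_a/\vartheta\ge\chi>\lambda^*_a$, which is impossible too. Hence $n/S_a(n)\to\lambda_a^*$.
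\end{proof}

\section{An Extension and a Counterexample}

\subsection{Arbitrary routed Petri nets}\label{ss-all}

\begin{corollary}
Under \emph{(H1)} and \emph{(H2)}, every transition of a routed Petri net with unit arc weights almost surely has a throughput in $[0,\infty]$.
\end{corollary}

\begin{proof}
We use the Free Choice expansion of \cite{GHM}. Replace every arc $(p,a)$ by a path $p\to t_{pa}\to s_{pa}\to a$, where $t_{pa}$ is a new immediate transition and $s_{pa}$ is a new empty place. Route to $t_{pa}$ the tokens that were reserved for $a$. The new net is an FCN satisfying (H1) and (H2), and the dates of the original transitions are unchanged. Theorem \ref{th-main} applies to it, and also gives the values of the throughputs.
\end{proof}

\subsection{Stationary routings}\label{ss-counter}

\begin{theorem}\label{th-counter}
There is a live and 1-bounded FCN, with constant firing times, that has the following properties. Its routing is almost surely equitable, and the sequence of vectors $(u_p(n))_{p\in\cP}$, $n\ge1$, is stationary and ergodic. With positive probability, one of its transitions has no throughput.
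\end{theorem}

The net is a fork and join. An immediate transition $b$ has input places $o_1,o_2$, each with one token, and output places $p_1,p_2$. From $p_i$, an immediate transition moves the token either to $o_i$ or to a place $p'_i$. From $p'_i$, the token goes to $o_i$ through one of two transitions, of durations $1$ and $2$. This is a live and 1-bounded FCN.

The routing at $p_i$ is a sequence $u_i(k)\in\{0,1\}$, where $1$ means that the token goes to $p_i'$. The places $p_1'$ and $p_2'$ use the same sequence $g(k)\in\{-1,1\}$, which selects the duration $(3+g(k))/2$. We index all three sequences by $\Z$. With $U_i(k)=u_i(1)+\dots+u_i(k)$, we have
\begin{equation}\label{eq-round}
S_b(n+1)=\sum_{k=1}^n\ \max_{i=1,2}\ u_i(k)\,\frac{3+g(U_i(k))}2 .
\end{equation}

Consider a stationary law $\mu$ for $(u_1,u_2,g)$ under which $u_1$ alternates between $0$ and $1$, and which is invariant under $g\mapsto-g$. Set
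\[
\delta_\mu(k)=\mu\{u_1(k)=1,\ g(U_1(k))\ne g(U_2(k))\},\qquad
D_n(\mu)=\frac1n\sum_{k=1}^n\delta_\mu(k).
\]
When $u_1(k)=u_2(k)$, the $k$-th term of \eqref{eq-round} equals
\[
u_1(k)\Big(\frac32+\frac{g(U_1(k))+g(U_2(k))}4+\frac12\mathbf 1_{\{g(U_1(k))\ne g(U_2(k))\}}\Big).
\]
Both that term and this expression always lie in $[0,2]$. Hence
\begin{equation}\label{eq-mean}
\Big|\frac{E_\mu S_b(n+1)}n-\frac34-\frac{D_n(\mu)}2\Big|\le2\mu\{u_1(1)\ne u_2(1)\}.
\end{equation}

We shall make $D_n$ oscillate. Call such a law \emph{periodic} if, for some even $q$, almost every sample is $q$-periodic and $u_2$ has $q/2$ ones per period. In that case $\delta_\mu$ is $2q$-periodic, so $D_\infty(\mu)=\lim_nD_n(\mu)$ exists. The next lemma puts the two branches out of step on one long time scale, while changing little on much shorter and much longer scales.

\begin{lemma}\label{le-step}
Given a periodic law $\mu$, an integer $n_0\ge1$ and $\varepsilon>0$, there is a periodic law $\mu'$ with the following properties.
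\begin{enumerate}
\item The restrictions of $\mu$ and $\mu'$ to $[-n_0,n_0]$ are within $\varepsilon$ in total variation.
\item $D_\infty(\mu')\le D_\infty(\mu)+\varepsilon$.
\item $D_\ell(\mu')\ge1/8-\varepsilon$ for some $\ell>n_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be the period of $\mu$. Choose an integer $K\ge\max(2,6/\varepsilon)$ and distinct primes $\pi_e$, indexed by $e\in\Z/K\Z$. Next choose a large multiple $h$ of $q$, and set
\[
d_e=h\prod_{e'\ne e}\pi_{e'},\qquad\Delta=2\max_ed_e .
\]
Finally, choose a multiple $\ell$ of $h\prod_e\pi_e$ that is much larger than $\Delta$ and $n_0$.

Let $(u_1,u_2,g)$ have law $\mu$. Independently, draw $\varphi$ uniformly in $\{0,\dots,K\ell-1\}$, and independent fair signs $\xi_{e,j}$ for $j\in\Z/\pi_e\Z$. The level sets of $y\mapsto\lfloor(y+\varphi)/h\rfloor$ in $\Z$ are called \emph{cells}. Those of $y\mapsto\lfloor(y+\varphi)/\ell\rfloor$ are called \emph{regions}. Define
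\[
e(y)=\Big\lfloor\frac{y+\varphi}\ell\Big\rfloor\bmod K,\qquad
f_e(y)=\xi_{e,\,\lfloor(y+\varphi)/h\rfloor\bmod\pi_e},\qquad
g'(y)=g(y)f_{e(y)}(y).
\]
A translation by $d_{e'}$ leaves $f_e$ unchanged if $e'\ne e$. In contrast, given $\varphi$, the values $f_e(y)$ and $f_e(y\pm d_e)$ are independent fair signs.

We call $e(y)$ the \emph{type} of the region of $y$. In each region of type $e$, overwrite $u_2$ on the first $2|d_e-d_{e-1}|$ sites. Use ones if $d_e>d_{e-1}$, and zeros otherwise. Call the result $u_2'$, with partial sums $U_2'$. The overwritten length is a multiple of $q$, so the number of ones in the region changes by exactly $d_e-d_{e-1}$. These changes sum to zero over $K$ consecutive regions. Since $\varphi$ is uniform, the law $\mu'$ of $(u_1,u_2',g')$ is stationary. It is a periodic law with period $K\ell$.

With probability at least $1-2n_0/h-(\Delta+2n_0)/\ell$, the window $[-n_0,n_0]$ lies in one cell and contains no overwritten site. The new process is then $(u_1,u_2,\pm g)$ on that window, with a sign independent of the old process. This proves property 1 for large $h$ and $\ell$.

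Fix $k\ge1$ and set $y=U_1(k)$. Let $G_k$ be the event that the sites $0$, $y$ and $k$ are at distance more than $\Delta$ from the ends of their regions, and that $y$ is at distance more than $q$ from the ends of its cell. Conditionally on the old process, $G_k$ fails with probability at most
\[
\beta=6(\Delta+1)/\ell+2(q+1)/h .
\]
We may assume that $\beta\le\varepsilon/2$. On $G_k$, we have
\[
U_2'(k)=U_2(k)+d_{e(k)}-d_{e(0)} .
\]
Since $|U_2(k)-y|\le q$, the site $U_2(k)$ lies in the cell of $y$, and $U_2'(k)$ lies in the region of $y$. Each $d_e$ is a multiple of $h$ and of $q$. So on $G_k$,
\begin{equation}\label{eq-sign}
g'(y)\,g'(U_2'(k))=g(y)\,g(U_2(k))\cdot f_{e(y)}(y)\,f_{e(y)}\big(y+d_{e(k)}-d_{e(0)}\big).
\end{equation}

If $e(y)\notin\{e(0),e(k)\}$, the last two factors in \eqref{eq-sign} cancel. Both $y$ and $k-y$ are within $1/2$ of $k/2$. So $e(y)\in\{e(0),e(k)\}$ is possible only if $k/2$ is within $\ell+1$ of a multiple of $K\ell$. Such integers $k$ have density at most $3/K\le\varepsilon/2$. For all other $k$, we have $\delta_{\mu'}(k)\le\delta_\mu(k)+\beta$. This proves property 2.

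Now let $k\le\ell$. The event $e(0)\ne e(k)$ has probability $k/\ell$ and is independent of $u_1$. On this event, $e(y)$ equals exactly one of $e(0)$ and $e(k)$, because $0\le y\le k$. The product of the last two factors in \eqref{eq-sign} is then a fair sign, conditionally on $\varphi$ and the old process. Hence $\delta_{\mu'}(k)\ge\frac12\big(\frac k{2\ell}-\beta\big)$. Averaging over $k\le\ell$ proves property 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-counter}]
Set $\varepsilon_0=10^{-3}$. Under $\mu_0$, let $u_1=u_2$ alternate with a uniform phase, and let $g$ be constant, equal to an independent fair sign. Then $D_\infty(\mu_0)=0$.

Suppose that $\mu_{j-1}$ has been constructed, with $D_\infty(\mu_{j-1})\le\varepsilon_0(1-2^{-(j-1)})$. Choose $n_j$ larger than all the horizons used so far, and such that $D_{n_j}(\mu_{j-1})\le2\varepsilon_0$. Apply Lemma \ref{le-step} with $n_0=n_j$ and $\varepsilon=2^{-j}\varepsilon_0$. This gives a law $\mu_j$ and a horizon $\ell_j>n_j$.

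By property 1, the $\mu_j$ converge on every finite window to a stationary law $\mu$. This law is invariant under $g\mapsto-g$, its sequence $u_1$ alternates, and $\mu\{u_1(1)\ne u_2(1)\}\le\varepsilon_0$. Since $D_n$ depends only on the window $[0,n]$, we have
\[
D_{n_j}(\mu)\le3\varepsilon_0,\qquad D_{\ell_j}(\mu)\ge\frac18-2\varepsilon_0\qquad\text{for all }j.
\]
By \eqref{eq-mean}, the upper and lower limits of $E_\mu S_b(n+1)/n$ differ by more than $1/20$. The variables $S_b(n+1)/n$ lie in $[0,2]$. By Fatou's lemma, they diverge with probability at least $1/40$.

Decompose $\mu$ into ergodic components. A component in which $u_2$ is constant gives probability $1/2$ to $\{u_1(1)\ne u_2(1)\}$. Such components therefore have total weight at most $2\varepsilon_0<1/40$. So there is an ergodic component in which $u_2$ is not constant and $S_b(n+1)/n$ diverges with positive probability. In this component $g$ is not constant either, since otherwise \eqref{eq-round} would be a Birkhoff sum. By ergodicity, each of $u_1$, $u_2$ and $g$ takes both its values infinitely often. This component is the required routing.
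\end{proof}

\end{document}
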